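\documentclass[onecolumn]{autart}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\begin{frontmatter}
\title{On the global stability of nucleic acid feedback control systems with mismatched rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear controller can be built from nucleic acids by encoding each signal as the difference of two mutually annihilating species. Paulino, Foo, Kim and Bates proved that a stable design then has bounded concentrations if dual reactions have identical rates, and showed by example that unequal rates can destabilise it. Here, we analyse the mass action model globally for arbitrary mismatch. We show that the concentrations obey an exponential input-to-state bound, with an offset inversely proportional to the annihilation rate, if and only if a piecewise linear system of half the dimension has a negative growth exponent. If the exponent is positive, then for almost all rate constants of a design with invertible state matrix there are unbounded solutions at every annihilation rate. We also show that solutions approach each other at a uniform exponential rate under all sufficiently strong inputs, allowed to act on any species, if and only if an associated switched linear system is exponentially stable. For a nondegenerate stable design with small mismatch, all positive solutions approach each other under every bounded input, with a tolerance that does not depend on the annihilation rate. We certify a global robustness margin for a PI controller, and exhibit a circuit that has a stable linear model, a stable equilibrium and divergent solutions.
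\end{abstract}
\end{frontmatter}

\section{Introduction}

DNA strand displacement (DSD) can emulate the kinetics of a prescribed chemical reaction network (CRN)~\cite{Soloveichik}, which gives a systematic route from a control law to a molecular circuit. Signed signals are handled by the dual-rail representation, in which each signal is the difference of two concentrations. Catalysis and degradation reactions are built in dual pairs, and the two species of each signal annihilate at a fast rate $\eta$~\cite{Oishi}. The differences follow the designed linear dynamics when the two reactions of every pair have the same rate. These reactions are made from different strands, so in practice their rates differ.

Paulino, Foo, Kim and Bates~\cite{Paulino} developed the stability theory of these networks. Their main guarantee for feedback circuits~\cite[Proposition~4]{Paulino} is that, for a stable design with exactly matched rates, the concentrations are bounded and can be reduced by increasing $\eta$. With mismatched rates they obtain global stability when the unimolecular reactions alone are stable. This covers cascades of degrading species, but excludes any circuit with an integrator. For the remaining cases they use the linearisation at an equilibrium, and they find a PI controller that mismatch destabilises. Robustness of the linearisation is quantified with the structured singular value in~\cite{PaulinoMu}. Global results have recently been obtained for the related antithetic controller, which has a single annihilating pair: boundedness for stable positive plants~\cite{Wafi}, and global stability for first-order plants~\cite{Jongeneel}. We know of no corresponding results for mismatched dual-rail feedback.

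Here, we remove the assumption of matched rates. We attach two exponents $\Lambda\le\Lambda_s$ to the network, neither of which depends on $\eta$ or on an equilibrium, and prove the following.
\begin{itemize}
\item The bound $\|x(t)\|\le Ce^{-ct}\|x(0)\|+C(\beta+1/\eta)$, where $\beta$ is the size of the input, holds if and only if $\Lambda<0$. If $\Lambda>0$ and an observability condition holds, then for every $\eta$ some solution grows at exactly the rate $\Lambda$ (Theorem~\ref{thm:bounded}). For a design with invertible state matrix, $\Lambda>0$ gives unbounded solutions for almost all rate constants (Corollary~\ref{cor:generic}).
\item Solutions approach each other at a uniform exponential rate under all sufficiently strong inputs, which may act on any species, if and only if $\Lambda_s<0$ (Theorem~\ref{thm:strong}).
\item Every stable design that satisfies a nondegeneracy condition tolerates a fixed amount of mismatch. Within it, all positive solutions are bounded and approach each other, for every $\eta$ and every bounded input (Theorem~\ref{thm:small}).
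\end{itemize}
With matched rates both exponents equal the spectral abscissa of the design. The first result therefore contains the boundedness guarantee of~\cite{Paulino}, and the third strengthens it to convergence.

Several of the tools are established ones. Fast annihilation is known to act as a threshold or rectifier~\cite{Buchler,Moorman}, and it is standard to deduce boundedness from a stable homogeneous approximation at infinity~\cite{Andrieu}. The convergence proofs use contraction arguments~\cite{Lohmiller,Russo}. The main difficulty is the converse for $\Lambda>0$, because the approximating system is not smooth, its growing solutions need not attract their neighbours, and our bound on the approximation error grows with the state. We prove a regularity estimate, related to the non-Zeno theory of conewise linear systems~\cite{Camlibel,Shen}, and combine it with Oseledets' triangularisation~\cite{Oseledets} and the Lyapunov--Perron method~\cite{Barreira}.

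\subsection{Notation and Preliminaries}

Inequalities, absolute values, maxima and minima of vectors and matrices are taken entry by entry, and $\circ$ is the entrywise product. We write $\one$ for the vector of ones and $D\{v\}$ for the diagonal matrix with diagonal $v$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced norm. The spectral abscissa of $M$ is $\alpha\{M\}$, and $M\in\mathcal H$ means $\alpha\{M\}<0$. A Metzler matrix has nonnegative off-diagonal entries. It is in $\mathcal H$ if $Mv<0$ for some $v>0$.

Differential relations hold for almost every $t$. We use the comparison principle for cooperative systems~\cite{Smith}: if $f$ is smooth with a Metzler Jacobian, $\dot y\ge f(y)$, $\dot v\le f(v)$ and $y(0)\ge v(0)$, then $y(t)\ge v(t)$ for $t\ge0$. Positive constants $C,c$ may change from line to line. They may depend on the unimolecular rates. Unless stated otherwise, they do not depend on $\eta$, the input or the solution.

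\section{Representation of linear systems with mismatched reaction rates}

A design with $N$ signals is represented by a list of dual pairs of reactions of the forms
\[
X_i^\pm\to X_i^\pm+X_j^\pm,\qquad X_i^\pm\to X_i^\pm+X_j^\mp,\qquad X_j^\pm\to\emptyset\qquad(i\ne j),
\]
together with $X_j^++X_j^-\xrightarrow{\eta}\emptyset$ for every $j$. Each unimolecular reaction has its own positive rate.

\begin{defn}\label{def:network}
The dual-rail network is the system with state $x=(x^+,x^-)\ge0$ given by
\begin{equation}\label{eq:crn}
\begin{aligned}
\dot x^+&=A_1^+x^++A_2^-x^-+b^+(t)-\eta\,x^+\circ x^-,\\
\dot x^-&=A_2^+x^++A_1^-x^-+b^-(t)-\eta\,x^+\circ x^-,
\end{aligned}
\qquad A=\begin{bmatrix}A_1^+&A_2^-\\A_2^+&A_1^-\end{bmatrix}.
\end{equation}
The matrices $A_1^\pm$ are Metzler with nonpositive diagonals, and $A_2^\pm\ge0$ have zero diagonals. For $k=1,2$, the matrices $A_k^+$ and $A_k^-$ have the same zero pattern. The input $b=(b^+,b^-)\ge0$ is measurable and bounded, and $\beta=\sup_t\|b(t)\|$.
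\end{defn}

This is the model of~\cite{Paulino}, where $b^\pm=B_1^\pm r^\pm$ for a reference $r=r^+-r^-$. A general $b$ also accounts for leaks and disturbances. The \emph{graph} of the network has the signals as nodes, with an edge $i\to j$ when $X_i^\pm$ catalyse the production of a species of signal $j$. Its strongly connected components are called \emph{components}.

Solutions stay nonnegative, since $\dot x_j^\pm\ge0$ when $x_j^\pm=0$. From $\dot x\le Ax+b$ we get
\begin{equation}\label{eq:crude}
\|x(t)\|\le e^{\|A\|t}\big(\|x(0)\|+t\beta\big),
\end{equation}
so they exist for all $t\ge0$. Set $M^\pm=A_1^\pm-A_2^\pm$, $S^\pm=A_1^\pm+A_2^\pm$ and
\[
R_{11}=\tfrac12(M^++M^-),\quad R_{12}=\tfrac12(M^+-M^-),\quad
R_{21}=\tfrac12(S^+-S^-),\quad R_{22}=\tfrac12(S^++S^-).
\]
In the rotated coordinates $p=x^+-x^-$, $q=x^++x^-$ of~\cite{Paulino}, the dynamics are
\begin{align}
\dot p&=R_{11}p+R_{12}q+b^+-b^-,\label{eq:p}\\
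\dot q&=R_{21}p+R_{22}q+b^++b^--\tfrac\eta2(q\circ q-p\circ p).\label{eq:q}
\end{align}
An upper bar denotes the nominal network, whose rates are matched. It has $\bar R_{12}=\bar R_{21}=0$, and $A_p=\bar R_{11}$ is the state matrix of the designed input/output (I/O) dynamics.

\section{Dynamics of the chemical reaction network}

\subsection{At high concentrations the I/O dynamics are piecewise linear}

Let $m=\min(x^+,x^-)$ collect the minority concentrations, so that $q=|p|+2m$ and $\|p\|\le\|x\|\le\|p\|+\|m\|$. Annihilation reduces $m$, but leaves the term $R_{12}|p|$ in~\eqref{eq:p} untouched.

\begin{defn}\label{def:exponents}
The limit dynamics, with flow $\phi_t$, are
\begin{equation}\label{eq:limit}
\dot z=F(z):=R_{11}z+R_{12}|z|,\qquad z\in\R^N.
\end{equation}
The switched dynamics, with transition matrix $U_\theta(t)$ from time $0$, are
\begin{equation}\label{eq:switched}
\dot\xi=M(\theta(t))\,\xi,\qquad M(\theta):=R_{11}+R_{12}D\{\theta\},
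\end{equation}
where $\theta$ is measurable with values in $[-1,1]^N$. Their exponents are
\[
\Lambda=\lim_{t\to\infty}\frac1t\log\max_{\|z\|=1}\|\phi_t(z)\|,\qquad
\Lambda_s=\lim_{t\to\infty}\frac1t\log\sup_\theta\|U_\theta(t)\|.
\]
\end{defn}

The field $F$ is globally Lipschitz, and $\phi_t(kz)=k\phi_t(z)$ for $k>0$. Both limits exist by submultiplicativity, and each is negative exactly when the corresponding system is uniformly exponentially stable. Since $F(z)=M(\sgn z)z$, we have $\Lambda\le\Lambda_s$. With matched rates, $\Lambda=\Lambda_s=\alpha\{A_p\}$.

\begin{lemma}\label{lem:approx}
For each $T>0$ there is a constant $C_T$ such that every solution of~\eqref{eq:crn} satisfies
\[
\|p(T)-\phi_T(p(0))\|+\|m(T)\|\le C_T\Big(\beta+\sqrt{(\|x(0)\|+\beta)/\eta}\Big).
\]
\end{lemma}
\begin{pf}
Let $h=\|A\|\max_{[0,T]}\|x\|+\beta$, so that $h\le C_T(\|x(0)\|+\beta)$ by~\eqref{eq:crude}. Almost everywhere $\dot m_j$ equals $\dot x_j^+$ or $\dot x_j^-$, and $x_j^+x_j^-\ge m_j^2$. Hence
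\begin{equation}\label{eq:riccati}
\dot m_j\le h-\eta m_j^2 .
\end{equation}
The function $\sqrt{h/\eta}+m_j(0)/(1+\eta m_j(0)t)$ is a supersolution. Using $1+a\ge2\sqrt a$, we obtain
\[
\|m(t)\|\le\sqrt{h/\eta}+\tfrac12\sqrt{\|x(0)\|/(\eta t)},\qquad 0<t\le T.
\]
This bounds both $\|m(T)\|$ and $\int_0^T\|m\|\,dt$. Equation~\eqref{eq:p} reads $\dot p=F(p)+2R_{12}m+b^+-b^-$, and Gronwall's inequality completes the proof. \qed
\end{pf}

\subsection{Observable limit dynamics can be linearised along a fastest orbit}

Lemma~\ref{lem:approx} covers a finite time interval. To follow a growing solution of~\eqref{eq:limit} for all time we need to linearise along it, although $F$ is not differentiable where a coordinate vanishes. The following condition limits the time that solutions spend near those hyperplanes. It is used only to prove divergence.

\begin{assumption}\label{ass:obs}
For every $\sigma\in\{-1,1\}^N$ and every $j$, the linear system $\dot y=M(\sigma)y$ is observable from the output $y_j$.
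\end{assumption}

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{ass:obs} there are $\kappa\in(0,1]$ and a continuous family of invertible matrices $H(z)$, $z\ne0$, such that $H(kz)=H(z)$ for $k>0$ and
\[
\|\phi_1(z+u)-\phi_1(z)-H(z)u\|\le C\|u\|^{1+\kappa}\|z\|^{-\kappa}\qquad\text{for all }z\neq0,\ u\in\R^N.
\]
\end{lemma}

For $a\in\R$, let $E_a$ be the space of sequences $g=(g_n)_{n\ge0}$ in $\R^N$ with $\|g\|_{E_a}=\sup_ne^{-an}\|g_n\|<\infty$.

\begin{lemma}\label{lem:orbit}
Under Assumption~\ref{ass:obs} there is an orbit $z_n=\phi_n(z_0)$, with $\|z_0\|=1$ and $n^{-1}\log\|z_n\|\to\Lambda$, that has the following property. For all $a<a'$ there is a bounded linear map $\mathcal G:E_a\to E_{a'}$ such that $u=\mathcal Gg$ solves
\begin{equation}\label{eq:lin}
u_{n+1}=H(z_n)u_n+g_n,\qquad n\ge0.
\end{equation}
On bounded subsets of $E_a$, the map $\mathcal G$ is continuous for termwise convergence.
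\end{lemma}

These two lemmas are proved in Appendices~\ref{app:smooth} and~\ref{app:orbit}.

\section{Boundedness of the concentrations}

\subsection{The limit dynamics separate boundedness from divergence}

\begin{theorem}\label{thm:bounded}
Consider the network~\eqref{eq:crn} with arbitrary rates.
\begin{itemize}
\item[i)] We have $\Lambda<0$ if and only if there are $C,c>0$ such that, for every $\eta>0$ and every input, all solutions satisfy
\begin{equation}\label{eq:iss}
\|x(t)\|\le Ce^{-ct}\|x(0)\|+C(\beta+1/\eta),\qquad t\ge0.
\end{equation}
In that case any $c\in(0,-\Lambda)$ is possible, and no $c>-\Lambda$ is.
\item[ii)] Every solution satisfies $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|\le\max(\Lambda,0)$.
\item[iii)] If $\Lambda>0$ and Assumption~\ref{ass:obs} holds, then for every $\eta>0$ and every input there is a solution with
\[
x(0)>0,\qquad\|x(0)\|\le C(\beta+1/\eta),\qquad\lim_{t\to\infty}t^{-1}\log\|x(t)\|=\Lambda.
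\]
\end{itemize}
\end{theorem}
\begin{pf}
\textbf{i) and ii)} Let $\lambda>\Lambda$ with $\lambda\ne0$, and choose $T$ so that $\|\phi_T(z)\|\le\frac12e^{\lambda T}\|z\|$ for all $z$. Lemma~\ref{lem:approx} and Young's inequality give
\[
\|x((n+1)T)\|\le e^{\lambda T}\|x(nT)\|+C(\beta+1/\eta).
\]
Iterating, and using~\eqref{eq:crude} between the sampling times, we find
\[
\|x(t)\|\le Ce^{\lambda t}\|x(0)\|+C\max(1,e^{\lambda t})(\beta+1/\eta),
\]
with $C$ depending on $\lambda$. This proves ii), and also~\eqref{eq:iss} when $\Lambda<0$.

Conversely, assume~\eqref{eq:iss}. Fix $\eta$, $T$ and a unit vector $z$. Take $b=0$, $p(0)=kz$ and $m(0)=0$. By Lemma~\ref{lem:approx}, $p(T)/k\to\phi_T(z)$ as $k\to\infty$. Hence $\|\phi_T(z)\|\le Ce^{-cT}$ for all $T$ and all unit $z$, so $\Lambda\le-c$.

\textbf{iii)} Multiplying $x$, $b$ and $1/\eta$ by the same positive factor preserves~\eqref{eq:crn}, so we may assume $\beta+1/\eta=1$. We use $(p,m)\in\R^N\times[0,\infty)^N$ as coordinates for $x\ge0$. Let $(\mathcal P_n,\mathcal N_n)(p,m)$ be the state at time $n+1$ of the solution that is at $(p,m)$ at time $n$. These maps are continuous.

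Take $\kappa$ from Lemma~\ref{lem:smooth}, and take $(z_n)$ and $\mathcal G$ from Lemma~\ref{lem:orbit} with
\[
a'=\tfrac34\Lambda,\qquad a=\big(\tfrac34-\tfrac\kappa8\big)\Lambda\ge\tfrac58\Lambda.
\]
We have $ce^{7\Lambda n/8}\le\|z_n\|\le Ce^{9\Lambda n/8}$. For $\delta\in(0,1]$ and $k\ge1$, let $\mathcal K$ be the set of sequences $(u_n,m_n)_{n\ge0}$ with
\[
\|u_n\|\le\delta ke^{a'n},\qquad0\le m_n\le ke^{a'n}\one.
\]
This set is convex, and compact in the product topology. For an element of $\mathcal K$, put
\[
p_n=kz_n+u_n,\qquad g_n=\mathcal P_n(p_n,m_n)-kz_{n+1}-H(z_n)u_n,
\]
and define its image $(u',m')$ by $u'=\mathcal Gg$, $m_0'=\one$ and $m'_{n+1}=\mathcal N_n(p_n,m_n)$.

The state with coordinates $(p_n,m_n)$ has norm at most $Cke^{9\Lambda n/8}$. Lemmas~\ref{lem:approx} and~\ref{lem:smooth} therefore give
\begin{align*}
\|\mathcal P_n(p_n,m_n)-\phi_1(p_n)\|+\|m'_{n+1}\|&\le C\sqrt k\,e^{9\Lambda n/16},\\
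\|\phi_1(p_n)-kz_{n+1}-H(z_n)u_n\|&\le C\delta^{1+\kappa}k\,e^{an},
\end{align*}
with $C$ independent of $\delta$ and $k$. Since $9\Lambda/16<a$, it follows that $\|g\|_{E_a}+\|u'\|_{E_{a'}}\le C(\sqrt k+\delta^{1+\kappa}k)$. Choose $\delta$ with $C\delta^\kappa\le\frac12$, and then $k$ with $C\sqrt k\le\frac12\delta k$. The map $(u,m)\mapsto(u',m')$ now sends $\mathcal K$ continuously into itself, so it has a fixed point by the Schauder--Tychonoff theorem.

At the fixed point, \eqref{eq:lin} says that $p_{n+1}=\mathcal P_n(p_n,m_n)$. Thus $(p_n,m_n)$ are the values at integer times of a solution of~\eqref{eq:crn}. This solution has $\one\le x(0)\le(2k+1)\one$. Since $u_n$ and $m_n$ are $o(\|z_n\|)$, we get $n^{-1}\log\|x(n)\|\to\Lambda$. Applying~\eqref{eq:crude} on $[n,t]$ and on $[t,n+1]$ extends the limit to real times. \qed
\end{pf}

\begin{remark}
If $\Lambda<0$, then~\eqref{eq:iss} and~\eqref{eq:riccati} give $\limsup_{t\to\infty}\|q-|p|\|\le C(\sqrt{\beta/\eta}+1/\eta)$. Faster annihilation thus removes the concentrations that carry no signal. In case iii) it does not lower the growth rate, and for $b=0$ it moves the divergent initial states closer to the origin.
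\end{remark}

\begin{example}
The two-state loop of~\cite[Example~2]{Paulino} has limit dynamics $\dot z_1=-d_1z_1-c_2z_2$, $\dot z_2=c_1z_1-d_2z_2$, where $(c_j,d_j)=(c_j^\pm,d_j^\pm)$ according to the sign of $z_j$. The function $V=c_1z_1^2+c_2z_2^2$ is continuously differentiable, and $\dot V=-2c_1d_1z_1^2-2c_2d_2z_2^2$. Hence $\Lambda<0$, and~\eqref{eq:iss} holds however large the mismatch is.
\end{example}

\subsection{Divergence requires no observability assumption for almost all rates}

We use the structural observability theorem~\cite{Lin,Shields} in the following form. Fix a zero pattern for square matrices that has a strongly connected graph and contains an invertible matrix. Then, for each $j$, some matrix with this pattern is observable from the $j$-th coordinate.

\begin{corollary}\label{cor:generic}
Fix the list of reactions of a design with invertible $A_p$. There is a nonzero polynomial in the unimolecular rates such that, whenever it does not vanish and $\Lambda>0$, the network has an unbounded solution for every $\eta>0$ and every input.
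\end{corollary}
\begin{pf}
Order the components so that all edges between them point forward. Each component is itself a dual-rail network, with the production caused by earlier components added to its input.

Fix a component and a sign vector $\sigma$. Different entries of the corresponding block of $M(\sigma)$ involve different rates. As the rates range over $\R$, this block therefore ranges over all matrices with a fixed zero pattern. The pattern is strongly connected and contains the corresponding block of $A_p$, which is invertible. Hence each observability determinant is a nonzero polynomial in the rates. Where the product of these finitely many polynomials is nonzero, every component satisfies Assumption~\ref{ass:obs}.

Suppose that every component, taken alone, has exponent at most $0$. Given $\lambda>0$, choose $T$ so that their time-$T$ maps expand norms by at most $\frac12e^{\lambda T}$. By Gronwall's inequality, the part $z^{(l)}$ of a solution of~\eqref{eq:limit} in component $l$ satisfies
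\[
\|z^{(l)}((n+1)T)\|\le\tfrac12e^{\lambda T}\|z^{(l)}(nT)\|+C\max_{i<l}\max_{[nT,(n+1)T]}\|z^{(i)}\|.
\]
Induction on $l$ gives $\|z(t)\|\le Ce^{\lambda t}\|z(0)\|$. As $\lambda>0$ is arbitrary, $\Lambda\le0$.

If $\Lambda>0$, some component must therefore have a positive exponent. Take any solution of~\eqref{eq:crn} for the earlier components. If it is unbounded we are done. Otherwise it supplies a bounded input to this component, and Theorem~\ref{thm:bounded}~iii) applies. \qed
\end{pf}

\section{Stability}

We now ask when two solutions with the same input satisfy
\begin{equation}\label{eq:inc}
\|x(t)-\tilde x(t)\|\le Ce^{-ct}\|x(0)-\tilde x(0)\|,\qquad t\ge0.
\end{equation}
Both of our answers follow from one sufficient condition. Call a norm $|\cdot|_*\ge\|\cdot\|$ \emph{adapted}, with rate $\lambda>0$, if $|U_\theta(t)\xi|_*\le e^{-\lambda t}|\xi|_*$ for all $\theta$, $t$ and $\xi$. If $\Lambda_s<-\lambda<0$, the classical construction $|\xi|_*=\sup_{t,\theta}e^{\lambda t}\|U_\theta(t)\xi\|$ gives such a norm~\cite{Molchanov}. Define the Metzler matrices
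\[
\underline S=\min(S^+,S^-),\qquad G=\max(A_1^++A_2^-,\;A_1^-+A_2^+),\qquad
\Gamma(\nu)=\begin{bmatrix}-\lambda&d^T\\G_0\one&\;G-D\{\nu\}\end{bmatrix}.
\]
Here $G_0$ is the off-diagonal part of $G$, and $d_j$ is the adapted norm of the $j$-th column of $2R_{12}$.

\begin{proposition}\label{prop:cert}
Suppose that an adapted norm and vectors $\nu,w\ge0$ satisfy
\begin{equation}\label{eq:cert}
\underline S\nu+w\ge\tfrac12\nu\circ\nu,\qquad\Gamma(\nu)\in\mathcal H.
\end{equation}
Then there is $c>0$, and for each $\rho_0\in(0,1]$ there is $C$, such that~\eqref{eq:inc} holds for every $\eta>0$, every input with $\eta(b^++b^-)\ge w$, and all pairs of solutions with $\eta q(0),\eta\tilde q(0)\ge\rho_0\nu$.
\end{proposition}
\begin{pf}
\emph{Lower bound on $q$.} Since $R_{21}p+R_{22}q=S^+x^++S^-x^-\ge\underline Sq$, the vector $y=\eta q$ satisfies
\begin{equation}\label{eq:lower}
\dot y\ge f(y):=\underline Sy+w-\tfrac12y\circ y.
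\end{equation}
For $\rho\in[0,1]$, \eqref{eq:cert} gives $f(\rho\nu)\ge\frac12\rho(1-\rho)\,\nu\circ\nu$. Let $\nu_0>0$ be a lower bound for the positive entries of $\nu$, and let $\dot\rho=\frac12\nu_0\rho(1-\rho)$ with $\rho(0)=\rho_0$. By comparison $y(t)\ge\rho(t)\nu$, and $\rho(t)\to1$. Fix $\rho_1<1$ with $\Gamma(\rho_1\nu)\in\mathcal H$. Then $\eta q(t)\ge\rho_1\nu$ after a time $t_0$ that is determined by $\rho_0$, $\rho_1$ and $\nu_0$.

\emph{Variational equation.} A variation $s=(s^+,s^-)$ along the solution satisfies
\begin{equation}\label{eq:var}
\dot s^\pm=A_1^\pm s^\pm+A_2^\mp s^\mp-\eta\,(x^-\circ s^++x^+\circ s^-).
\end{equation}
The annihilation terms cannot increase $|s_j^+|+|s_j^-|$. Hence, in the $1$-norm,
\begin{equation}\label{eq:l1}
\|s(t)\|_1\le e^{\|A\|_1t}\|s(0)\|_1.
\end{equation}
Put $\xi=s^+-s^-$. Let $\omega_j$ be the point closest to $0$ in the interval with endpoints $s_j^+$ and $s_j^-$, and put $\mu=|\omega|$. Then $|s^\pm|\le\mu+|\xi|$, and $s^++s^-=\theta\circ\xi+2\omega$ for a measurable $\theta$ with values in $[-1,1]^N$. By~\eqref{eq:p}, $\dot\xi=M(\theta)\xi+2R_{12}\omega$. Variation of constants gives
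\[
\tfrac{d}{dt}|\xi|_*\le-\lambda|\xi|_*+d^T\mu.
\]
Next, suppose $\mu_j>0$. After changing the sign of $s$ if necessary, both $s_j^\pm$ are positive and $\mu_j$ is the smaller. Then $x_j^-s_j^++x_j^+s_j^-\ge q_j\mu_j$, and~\eqref{eq:var} for the smaller one gives
\[
\dot\mu_j\le(G_{jj}-\eta q_j)\mu_j+\sum_{i\ne j}G_{ji}(\mu_i+|\xi_i|).
\]
This also holds almost everywhere on the set where $\mu_j=0$, because $\dot\mu_j=0$ almost everywhere on that set.

For $t\ge t_0$ the vector $v=(|\xi|_*,\mu)$ thus satisfies $\dot v\le\Gamma(\rho_1\nu)v$. Its norm is comparable to $\|s\|$. By comparison and~\eqref{eq:l1}, $\|s(t)\|\le Ce^{-ct}\|s(0)\|$ for all $t\ge0$. The set of initial states with $\eta q(0)\ge\rho_0\nu$ is convex, so integrating along the segment from $x(0)$ to $\tilde x(0)$ gives~\eqref{eq:inc}. \qed
\end{pf}

\subsection{The switched dynamics determine convergence under strong inputs}

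\begin{theorem}\label{thm:strong}
Let $\mathcal R$ be a set of signals from which every signal can be reached in the graph. The following are equivalent.
\begin{itemize}
\item[i)] $\Lambda_s<0$.
\item[ii)] There are $K,C,c>0$ such that all pairs of solutions satisfy~\eqref{eq:inc}, for every $\eta>0$ and every input as in Definition~\ref{def:network} with $b_j^+(t)+b_j^-(t)\ge K/\eta$ for $j\in\mathcal R$ and $t\ge0$.
\end{itemize}
\end{theorem}
\begin{pf}
\textbf{i)$\Rightarrow$ii)} Take an adapted norm and $\epsilon>0$ with $\epsilon d^T\one<\lambda$. There is $K_0>0$ such that $\Gamma(\nu)$ maps $(1,\epsilon\one)$ to a negative vector whenever $\nu\ge K_0\one$. For such $\nu$ we have $\Gamma(\nu)\in\mathcal H$.

Choose a spanning forest of the graph with roots $\mathcal R$. Working from the leaves to the roots, choose each $\nu_i\ge K_0$ so large that $\underline S_{ji}\nu_i\ge|\underline S_{jj}|\nu_j+\frac12\nu_j^2$ for every child $j$ of $i$. This is possible because $\underline S_{ji}>0$ on edges. Then choose $K\ge|\underline S_{jj}|\nu_j+\frac12\nu_j^2$ for all roots $j$. Let $w$ equal $K$ on $\mathcal R$ and $0$ elsewhere. Condition~\eqref{eq:cert} now holds.

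Let $\underline y$ solve $\dot{\underline y}=f(\underline y)$ with $\underline y(0)=0$. Positivity propagates from the roots along the forest, so $\underline y(1)>0$. By~\eqref{eq:lower}, every solution has $\eta q(1)\ge\underline y(1)\ge\rho_0\nu$ for a fixed $\rho_0>0$. We obtain~\eqref{eq:inc} from~\eqref{eq:l1} on $[0,1]$ and Proposition~\ref{prop:cert} afterwards.

\textbf{ii)$\Rightarrow$i)} Fix $\eta$, $T$ and a smooth $\theta:[0,T]\to(-1,1)^N$. The path $x^\pm=\frac k2(\one\pm\theta)$ solves~\eqref{eq:crn} on $[0,T]$ for an input of the form
\[
b^\pm=\tfrac14\eta k^2(\one-\theta\circ\theta)+O(k).
\]
For large $k$ this input, held constant after $T$, is admissible in ii). Since $x(0)>0$, differentiating~\eqref{eq:inc} gives $\|s(t)\|\le Ce^{-ct}\|s(0)\|$ for every variation. We have $q=k\one$ and $p=k\theta$. By \eqref{eq:p} and~\eqref{eq:q}, the variables $\xi=s^+-s^-$ and $\zeta=s^++s^-$ satisfy
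\[
\dot\xi=M(\theta)\xi+R_{12}(\zeta-\theta\circ\xi),\qquad
\dot\zeta=R_{21}\xi+R_{22}\zeta-\eta k(\zeta-\theta\circ\xi).
\]
Take $\|\xi(0)\|=1$ and $\zeta(0)=\theta(0)\circ\xi(0)$, so that $\|s(0)\|\le1$. As $s$ is bounded uniformly in $k$, the difference $\psi=\zeta-\theta\circ\xi$ satisfies $\dot\psi=-\eta k\psi+O(1)$ with $\psi(0)=0$. Hence $\psi=O(1/k)$, and $\xi(T)\to U_\theta(T)\xi(0)$ as $k\to\infty$. It follows that $\|U_\theta(T)\|\le2Ce^{-cT}$. Such $\theta$ are dense in $L_1$ among all admissible ones, and $U_\theta(T)$ is continuous in $\theta\in L_1$. Therefore $\Lambda_s\le-c$. \qed
\end{pf}

\begin{remark}
In a strongly connected network, $\mathcal R$ can be any single signal. The condition on the input can then be met by adding the same production $K/(2\eta)$ to both of its species, which leaves $b^+-b^-$ unchanged. The proof of ii)$\Rightarrow$i) uses inputs on all species. If inputs are confined to a reference channel, we claim only that $\Lambda_s<0$ is sufficient.
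\end{remark}

\begin{example}
The lower bound on the input cannot be omitted. Let $N=2$, $\eta=1$, $b^+=0$, $b^-=(100,0)$ and
\[
A_1^\pm=\begin{bmatrix}-1&26\pm25\\0.1&-1\end{bmatrix},\qquad
A_2^\pm=\begin{bmatrix}0&26\mp25\\0.1&0\end{bmatrix}.
\]
Every $M(\theta)$ is upper triangular with diagonal entries $-1$, so $\Lambda_s=-1$. Put $x_2^\pm=y$, $p_1=100(y-1)$ and $q_1=10y+10y^2$. This is an equilibrium if
\[
(1+10y+10y^2)^2-201-208y-10^4(y-1)^2=0,
\]
and for $y>0$ the equation implies $q_1>|p_1|$. The left side has signs $-,+,-,+$ at $y=0,1,2,10$. There are thus at least three positive equilibria.
\end{example}

\subsection{Small mismatch preserves convergence for all inputs and annihilation rates}

Feedback can keep the concentrations positive even without an input~\cite{Paulino}. These concentrations can play the role of the strong input in Theorem~\ref{thm:strong}.

\begin{assumption}\label{ass:nominal}
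The nominal design has $A_p\in\mathcal H$, and the diagonal block $\bar S_l$ of $\bar R_{22}$ belonging to each component $l$ has $\alpha\{\bar S_l\}\ne0$.
\end{assumption}

The second condition holds for every stable cascade. It also holds for every strongly connected network with $N\ge2$ that contains an integrator, because the spectral abscissa of an irreducible Metzler matrix then exceeds each of its diagonal entries.

\begin{theorem}\label{thm:small}
Under Assumption~\ref{ass:nominal} there is $\epsilon>0$ such that every network with $\|A-\bar A\|\le\epsilon$ has the following properties for every $\eta>0$ and every input. All solutions satisfy~\eqref{eq:iss}. All pairs of solutions with $q(0),\tilde q(0)>0$ satisfy~\eqref{eq:inc}, where $c$ depends only on $A$ and $\bar A$, and $C$ depends also on a positive lower bound for $\eta q(0)$ and $\eta\tilde q(0)$.
\end{theorem}
\begin{pf}
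Choose $\Pi\succeq I$ and $\lambda>0$ with $A_p^T\Pi+\Pi A_p\prec-2\lambda\Pi$. For small $\epsilon$, the same inequality holds for every $M(\theta)$. The norm $|\xi|_*=(\xi^T\Pi\xi)^{1/2}$ is then adapted, so $\Lambda\le\Lambda_s<0$ and~\eqref{eq:iss} holds.

We construct $\nu$ by components. If $\alpha\{\bar S_l\}<0$, put $\nu^{(l)}=0$. If $\alpha\{\bar S_l\}>0$, consider the cooperative system $\dot y=\bar S_ly-\frac34y\circ y$. Started at a small multiple of the positive Perron vector, its solution increases and stays below a large multiple of $\one$. Its limit $\nu^{(l)}>0$ satisfies $\bar S_l\nu^{(l)}=\frac34\nu^{(l)}\circ\nu^{(l)}$, and so
\[
\big(\bar S_l-D\{\nu^{(l)}\}\big)\nu^{(l)}=-\tfrac14\nu^{(l)}\circ\nu^{(l)}<0.
\]
In both cases $\bar S_l-D\{\nu^{(l)}\}\in\mathcal H$.

At $A=\bar A$ we have $d=0$ and $G=\underline S=\bar R_{22}$. Thus $\Gamma(\nu)$ is block triangular and lies in $\mathcal H$. Moreover, $[\underline S\nu]_j\ge\frac34\nu_j^2>\frac12\nu_j^2$ whenever $\nu_j>0$. Both $\Gamma(\nu)\in\mathcal H$ and $[\underline S\nu]_j>\frac12\nu_j^2$ persist for small $\epsilon$. When $\nu_j=0$, we have $[\underline S\nu]_j\ge0$ because $\underline S$ is Metzler. Hence~\eqref{eq:cert} holds with $w=0$, and Proposition~\ref{prop:cert} applies. \qed
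\end{pf}

\begin{corollary}
In the setting of Theorem~\ref{thm:strong}~ii) or Theorem~\ref{thm:small}, let the input be constant. Then one equilibrium attracts every solution with $q(0)>0$ exponentially. If the input is $\tau$-periodic, the same holds for one $\tau$-periodic solution.
\end{corollary}
\begin{pf}
By~\eqref{eq:lower}, $q$ stays positive. For a periodic input, apply~\eqref{eq:inc} to $x(t)$ and $x(t+\tau)$. The sequence $x(n\tau)$ then converges geometrically to a fixed point of the period map, and~\eqref{eq:l1} covers the intermediate times. For a constant input, dividing the same estimate by $\tau$ and letting $\tau\to0$ shows that $\dot x$ decays exponentially. By~\eqref{eq:inc}, the limit is the same for all these solutions. \qed
\end{pf}

\section{Analysis of example nucleic acid feedback control systems}

\subsection{The PI controller tolerates independent errors in all its rates}

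The PI loop of~\cite[Example~1]{Paulino} represents the design
\begin{equation}\label{eq:pi}
\begin{gathered}
\dot p_1=-\gamma_3p_1-\gamma_2p_5+\gamma_1r,\qquad\dot p_2=\gamma_4p_1-\gamma_5p_2,\qquad\dot p_3=k_0p_1,\\
\dot p_4=\gamma_6p_2+\gamma_7p_3-\gamma_8p_4,\qquad\dot p_5=k_1p_4-k_2p_5,
\end{gathered}
\end{equation}
with one dual pair of reactions for each coefficient. In units of $10^{-3}\,\mathrm s^{-1}$, the nominal values are $\gamma_{1,2,3}=4$, $\gamma_{4,5}=0.004$, $\gamma_{6,7,8}=8$, $k_0=0.45$ and $k_{1,2}=1$.

In any network, the $j$-th column of $M(\theta)$ is a convex combination of the $j$-th columns of $M^+$ and $M^-$. If the two rates of each pair lie in a given interval, then~\eqref{eq:switched} is the designed linear system with time-varying coefficients in those same intervals. A robustness analysis of the design against time-varying parameters therefore gives global guarantees for the nonlinear network.

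\begin{proposition}\label{prop:pi}
Let each of the $22$ unimolecular rates of the PI loop be within $5\%$ of its nominal value. Then $\Lambda_s<0$. Consequently~\eqref{eq:iss} holds for every $\eta$ and every bounded reference, and there is $K$ such that~\eqref{eq:inc} holds whenever $r^++r^-\ge K/\eta$.
\end{proposition}

The inequality $\Lambda_s<0$ is proved in Appendix~\ref{app:pi}. The consequences follow from Theorems~\ref{thm:bounded} and~\ref{thm:strong} with $\mathcal R=\{1\}$. The margin of $5\%$ has not been optimised.

The destabilising parameters in~\cite[Table~1]{Paulino} deviate by $32\%$, and they fail the test of Theorem~\ref{thm:strong}. For $\theta=(-1,1,1,1,-1)$, the characteristic polynomial $s^5+a_1s^4+\dots+a_5$ of $M(\theta)$ has $(a_1,\dots,a_5)\approx(8.85,\,20.4,\,10.2,\,44.2,\,0.23)$. Its third Hurwitz determinant $a_1(a_2a_3+a_5-a_1a_4)-a_3^2$ is negative, so $\Lambda_s\ge0$. This calculation does not require the equilibrium.

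\subsection{A stable linearisation does not exclude divergence}

Consider the unforced network with $N=3$ and
\[
A_1^\pm=\begin{bmatrix}-2&8\pm1&0\\1&-1&0\\1&0&-5\end{bmatrix},\qquad
A_2^\pm=\begin{bmatrix}0&0&32\pm2\\0&0&0\\0&0&0\end{bmatrix}.
\]
Its I/O matrix $R_{11}$ has the Hurwitz characteristic polynomial $\chi_1=s^3+8s^2+41s+2$. The point $x^+=x^-=(6,2,1)/\eta$ is an equilibrium. There, $R_{22}-\eta D\{q\}$ has the Hurwitz polynomial $\chi_2=s^3+26s^2+163s+274$. The only nonzero rows of $R_{12}$ and $R_{21}$ are their first rows, $(0,1,-2)$ and $(0,1,2)$. The full linearisation therefore has characteristic polynomial $\chi_1\chi_2+(3s+7)(s+3)$. At $s=i\omega$, with $X=\omega^2$,
\[
|\chi_1|^2=4+1649X-18X^2+X^3\ge4+X,\qquad
|\chi_2|^2=75076+12321X+350X^2+X^3\ge100(9+X).
\]
Thus $|\chi_1\chi_2|^2>(49+9X)(9+X)=|(3s+7)(s+3)|^2$ on the imaginary axis. By Rouch\'e's theorem, the equilibrium is locally exponentially stable.

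On the other hand, $M^+$ has characteristic polynomial $s^3+8s^2+42s-1$, which has a root $\lambda>0$. The eigenvector $v=(1,(\lambda+1)^{-1},(\lambda+5)^{-1})$ is positive, so $e^{\lambda t}v$ solves~\eqref{eq:limit} and $\Lambda>0$.

To check Assumption~\ref{ass:obs}, suppose that an eigenvector $y$ of some $M(\sigma)$ has a zero entry. The last two rows give $y_1=0$. The eigenvalue cannot equal both $-1$ and $-5$, so one of $y_2,y_3$ vanishes, and the first row then gives $y=0$. The assumption thus holds by the Hautus test. By Theorem~\ref{thm:bounded}, for every $\eta$ this network has an exponentially divergent solution that starts at concentrations at most $C/\eta$.

\section{Conclusions}

With mismatched rates, the behaviour of a dual-rail network at high concentrations is governed by $\dot z=R_{11}z+R_{12}|z|$. A negative exponent of this system is equivalent to the bound~\eqref{eq:iss}. For almost all rates of a design with invertible state matrix, a positive exponent gives unbounded solutions at every annihilation rate. Convergence holds under strong inputs when the switched dynamics are exponentially stable. For positive solutions it holds under all bounded inputs when the design is stable and nondegenerate and the mismatch is small.

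Some questions remain. At $\Lambda=0$ we have shown that~\eqref{eq:iss} fails and that growth is subexponential, but we have not decided boundedness. We give no general algorithm for the sign of $\Lambda$, although a common quadratic Lyapunov function for the matrices $M(\sigma)$ certifies $\Lambda\le\Lambda_s<0$. Finally, our results concern the model~\eqref{eq:crn}, and do not account for fuel depletion in a DSD implementation.

\begin{thebibliography}{99}

\bibitem{Soloveichik} D.~Soloveichik, G.~Seelig and E.~Winfree. DNA as a universal substrate for chemical kinetics. \emph{Proc. Natl. Acad. Sci. USA}, 107:5393--5398, 2010.

\bibitem{Oishi} K.~Oishi and E.~Klavins. Biomolecular implementation of linear I/O systems. \emph{IET Systems Biology}, 5:252--260, 2011.

\bibitem{Paulino} N.~M.~G. Paulino, M.~Foo, J.~Kim and D.~G. Bates. On nucleic acid feedback control systems. arXiv:1812.01481. Journal version: On the stability of nucleic acid feedback control systems, \emph{Automatica}, 119:109103, 2020. Statement numbers refer to the arXiv version.

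\bibitem{PaulinoMu} N.~M.~G. Paulino, M.~Foo, J.~Kim and D.~G. Bates. Robustness analysis of a nucleic acid controller for a dynamic biomolecular process using the structured singular value. \emph{J. Process Control}, 78:34--44, 2019.

\bibitem{Wafi} M.~K. Wafi, A.~C.~B. de Oliveira and E.~D. Sontag. Boundedness of solutions in feedback systems with antithetic controllers. arXiv:2604.27290, 2026.

\bibitem{Jongeneel} W.~Jongeneel. First-order plants are globally asymptotically stable under antithetic feedback. arXiv:2610.06608, 2026.

\bibitem{Buchler} N.~E. Buchler and M.~Louis. Molecular titration and ultrasensitivity in regulatory networks. \emph{J. Mol. Biol.}, 384:1106--1119, 2008.

\bibitem{Moorman} A.~Moorman, C.~Cuba Samaniego, C.~Maley and R.~Weiss. A dynamical biomolecular neural network. In \emph{Proc. IEEE Conf. Decision and Control}, 2019.

\bibitem{Andrieu} V.~Andrieu, L.~Praly and A.~Astolfi. Homogeneous approximation, recursive observer design, and output feedback. \emph{SIAM J. Control Optim.}, 47:1814--1850, 2008.

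\bibitem{Lohmiller} W.~Lohmiller and J.-J.~E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34:683--696, 1998.

\bibitem{Russo} G.~Russo, M.~di Bernardo and E.~D. Sontag. Global entrainment of transcriptional systems to periodic inputs. \emph{PLoS Comput. Biol.}, 6:e1000739, 2010.

\bibitem{Camlibel} M.~K. Camlibel, J.-S. Pang and J.~Shen. Conewise linear systems: non-Zenoness and observability. \emph{SIAM J. Control Optim.}, 45:1769--1800, 2006.

\bibitem{Shen} J.~Shen. Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. \emph{SIAM J. Optim.}, 24:2023--2056, 2014.

\bibitem{Oseledets} V.~I. Oseledets. A multiplicative ergodic theorem. Lyapunov characteristic numbers for dynamical systems. \emph{Trans. Moscow Math. Soc.}, 19:197--231, 1968.

\bibitem{Barreira} L.~Barreira and Ya.~B. Pesin. \emph{Lyapunov Exponents and Smooth Ergodic Theory}. American Mathematical Society, 2002.

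\bibitem{Smith} H.~L. Smith. \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.

\bibitem{Lin} C.-T. Lin. Structural controllability. \emph{IEEE Trans. Automat. Control}, 19:201--208, 1974.

\bibitem{Shields} R.~W. Shields and J.~B. Pearson. Structural controllability of multiinput linear systems. \emph{IEEE Trans. Automat. Control}, 21:203--212, 1976.

\bibitem{Molchanov} A.~P. Molchanov and Ye.~S. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. \emph{Systems Control Lett.}, 13:59--64, 1989.

\end{thebibliography}

\appendix

\section{The time-one map of the limit dynamics is differentiable}\label{app:smooth}

We prove Lemma~\ref{lem:smooth}. The main step is to show that every solution of~\eqref{eq:limit} with $\|z(0)\|=1$ satisfies
\begin{equation}\label{eq:sublevel}
\operatorname{meas}\{t\in[0,1]:\ \min_j|z_j(t)|\le\epsilon\}\le C\epsilon^\kappa\qquad\text{for all }\epsilon>0.
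\end{equation}
Since $F$ is Lipschitz and $F(0)=0$, such a solution has $\|z(t)\|\ge c$ on $[0,1]$.

\emph{Step 1: a linear estimate.} Let $\dot y=M(\sigma)y$ on a closed interval $I$ of length $h\in(0,1]$, where $\sigma\in\{-1,1\}^N$. We claim that, for each $j$,
\begin{equation}\label{eq:markov}
h\max_I|\dot y_j|+h^N\max_I\|y\|\le C\max_I|y_j|.
\end{equation}
After $I$ is rescaled to $[0,1]$, the function $y_j$ solves the scalar equation of order $N$ given by the characteristic polynomial of $hM(\sigma)$. For this equation, the maximum modulus of a solution on $[0,1]$ is a continuous positive function of $h\in[0,1]$ and of the unit vector of initial data. By compactness it has a positive minimum. The derivatives up to order $N$ are in turn bounded by a multiple of the initial data. Hence $h^l\max_I|y_j^{(l)}|\le C\max_I|y_j|$ for $0\le l\le N$. Assumption~\ref{ass:obs} gives $\|y\|\le C\max_{l<N}|y_j^{(l)}|$, which proves~\eqref{eq:markov}.

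\emph{Step 2: a subinterval away from all hyperplanes.} We claim that every closed interval $I\subset[0,1]$ of length $h>0$ contains a subinterval of length $c_0h$ on which $\min_j|z_j|\ge c_0h^N$, for a fixed $c_0\in(0,1)$.

Suppose that the coordinates in a proper, possibly empty, subset $J$ of $\{1,\dots,N\}$ do not vanish on $I$. Choose $\sigma$ to agree with their signs. Let $\ell=\max_{i\notin J}\max_I|z_i|$, attained by the coordinate $j$. On $I$ we have $\|F(z)-M(\sigma)z\|\le2\|R_{12}\|\ell$. Let $y$ solve $\dot y=M(\sigma)y$ and agree with $z$ at the left end of $I$. Gronwall's inequality gives $\|z-y\|+\|\dot z-\dot y\|\le C\ell$ on $I$. In particular $\max_I|y_j|\le C\ell$, and~\eqref{eq:markov} yields
\[
\ell\ge ch^N,\qquad\max_I|\dot z_j|\le C\ell/h.
\]
Thus $|z_j|\ge\ell/2\ge ch^N$ on a subinterval of length $ch$. We pass to this subinterval and add $j$ to $J$. Starting from $J=\emptyset$, the claim follows after $N$ steps.

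\emph{Step 3: proof of~\eqref{eq:sublevel}.} Fix an integer $n\ge2/c_0$. When an interval is cut into $n$ equal parts, one part lies inside the subinterval from Step~2. Remove that part, and repeat the operation on each remaining part. After $l$ rounds starting from $[0,1]$, the remaining set has measure $(1-1/n)^l$. On all removed parts, $\min_j|z_j|>c_0n^{-lN}$. This gives~\eqref{eq:sublevel} with $\kappa=-\log(1-1/n)/(N\log n)\in(0,1]$.

\emph{Step 4: differentiability.} Define $H(z)=U_\sigma(1)$ with $\sigma(t)=\sgn\phi_t(z)$. This matrix is invertible and is unchanged by positive scaling of $z$. By homogeneity we may take $\|z\|=1$.

The difference $\Delta(t)=\phi_t(z+u)-\phi_t(z)$ satisfies $\|\Delta\|\le C\|u\|$ on $[0,1]$. It solves $\dot\Delta=M(\theta)\Delta$, where $\theta_j\in[-1,1]$ is a difference quotient of the absolute value, and $\theta_j=\sigma_j$ when $\Delta_j=0$. If all coordinates of $\phi_t(z)$ exceed $C\|u\|$ in modulus, then $\theta(t)=\sigma(t)=\sgn\phi_t(z+u)$. By~\eqref{eq:sublevel}, these three functions agree outside a set of measure at most $C\|u\|^\kappa$. Variation of constants now gives
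\[
\|U_\theta(1)-H(z)\|\le C\|u\|^\kappa,\qquad\|H(z+u)-H(z)\|\le C\|u\|^\kappa\quad(z+u\ne0).
\]
Since $\Delta(1)=U_\theta(1)u$, the first inequality is the required estimate. The second shows that $H$ is continuous. \qed

\section{Construction of a regular fastest orbit}\label{app:orbit}

We prove Lemma~\ref{lem:orbit}, triangularising by orthogonal frames as in~\cite{Oseledets}. Let $\mathcal X$ be the compact space of pairs $(z,Q)$ with $\|z\|=1$ and $Q$ orthogonal. Factor $H(z)Q=Q'T$, where $Q'$ is orthogonal and $T=T(z,Q)$ is upper triangular with positive diagonal. By Lemma~\ref{lem:smooth}, both factors are continuous in $(z,Q)$. Hence $\Psi(z,Q)=(\phi_1(z)/\|\phi_1(z)\|,Q')$ is a continuous map of $\mathcal X$.

Let $\varphi(z,Q)=\log\|\phi_1(z)\|$. By homogeneity, the sum of $\varphi$ over the first $n$ points of an orbit of $\Psi$ is $\log\|\phi_n(z)\|$. For each $n$, take an orbit segment that maximises this sum, and the uniform probability measure on it. A weak limit point of these measures is $\Psi$-invariant, and the integral of $\varphi$ against it is $\Lambda$.

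By Birkhoff's theorem, the time averages of $\varphi$ and of each $\log T_{ii}$ converge almost everywhere. The limit for $\varphi$ is at most $\Lambda$ and has integral $\Lambda$, so it equals $\Lambda$ almost everywhere. Choose a point $(z_0,Q_0)$ with all these properties, and let $Q_n$, $T_n$ be the matrices along its orbit. Then $n^{-1}\log\|z_n\|\to\Lambda$ and $H(z_n)Q_n=Q_{n+1}T_n$.

The substitutions $u_n\mapsto Q_n^Tu_n$ and $g_n\mapsto Q_{n+1}^Tg_n$ turn~\eqref{eq:lin} into a triangular system with the bounded matrices $T_n$. Consider one scalar equation $y_{n+1}=\tau_ny_n+f_n$, where $\tau_n=[T_n]_{ii}$ and $|f_n|\le e^{an}$. By the choice of the orbit, $\pi_n=\tau_0\cdots\tau_{n-1}=e^{\chi n+o(n)}$ for some $\chi\in\R$. A solution is
\[
y_n=\sum_{l<n}\frac{\pi_n}{\pi_{l+1}}f_l\quad\text{if }\chi\le a,\qquad\qquad
y_n=-\sum_{l\ge n}\frac{\pi_n}{\pi_{l+1}}f_l\quad\text{if }\chi>a.
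\]
For every $\epsilon>0$ we have $\pi_n/\pi_{l+1}\le C_\epsilon e^{\chi(n-l)+\epsilon(n+l)}$. For small $\epsilon$, summing the geometric series gives $|y_n|\le C_\epsilon e^{(a+2\epsilon)n}$ in both cases. The solution is linear in $f$, and it is termwise continuous on bounded sets by dominated convergence.

We solve the triangular system from the last coordinate to the first, adding the coordinates already found to the forcing term. At each step we allow the exponent to increase by $(a'-a)/N$. This defines $\mathcal G$. \qed

\section{Robustness margin of the PI controller}\label{app:pi}

We prove that $\Lambda_s<0$ in Proposition~\ref{prop:pi}. A solution $\xi$ of~\eqref{eq:switched} solves~\eqref{eq:pi} with $r=0$ and with time-varying coefficients within a relative error $\delta=0.05$ of their nominal values. Put $v=\xi_2+\xi_3$ and $k=0.454$. Then
\begin{align*}
\dot\xi_4&=8(v-\xi_4+\Delta_4),&|\Delta_4|&\le\delta(|v|+2|\xi_2|+|\xi_4|),\\
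\dot\xi_5&=\xi_4-\xi_5+\Delta_5,&|\Delta_5|&\le\delta(|\xi_4|+|\xi_5|),\\
\dot\xi_1&=4(-\xi_5-\xi_1+\Delta_1),&|\Delta_1|&\le\delta(|\xi_5|+|\xi_1|),\\
\dot\xi_2&=0.004(\xi_1-\xi_2+\Delta_2),&|\Delta_2|&\le\delta(|\xi_1|+|\xi_2|),\\
\dot v&=k(\xi_1+\Delta_v),&|\Delta_v|&\le\delta|\xi_1|+0.01|\xi_2|.
\end{align*}
Let $n_j$ and $n_v$ be the $L_2[0,T]$ norms of $\xi_j$ and $v$. We write $\lesssim$ for an inequality that holds up to an additive term $C\|\xi(0)\|$, with $C$ independent of $T$ and $\theta$. Each first-order lag has $L_2$ gain $1$. With $\rho=(1+\delta)/(1-\delta)=21/19$, this gives
\[
n_4\lesssim\rho n_v+(\rho-1)n_2,\qquad n_5\lesssim\rho n_4,\qquad n_1\lesssim\rho n_5,\qquad n_2\lesssim\rho n_1.
\]
Hence $(n_4,n_5,n_1,n_2)\lesssim(1.29,\,1.43,\,1.58,\,1.74)\,n_v$.

Let $L(s)=[(1+s)(1+s/4)(1+s/8)]^{-1}$. Then $\dot v=k(-Lv+\Delta)$, where $\Delta$ consists of $\Delta_v$, the signals $\Delta_1,\Delta_4,\Delta_5$ filtered through the lags, and decaying transients. Therefore
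\[
\|\Delta\|_{L_2[0,T]}\lesssim\delta\big(n_v+2(n_1+n_2+n_4+n_5)\big)+0.01n_2\lesssim0.68\,n_v.
\]
The transfer function from $\Delta$ to $v$ is $k/(s+kL)$. It is stable, because $s^4+13s^3+44s^2+32s+32k$ is Hurwitz. With $X=\omega^2$,
\[
|i\omega+kL(i\omega)|^2=X+\big(k^2-\tfrac{11}4kX+\tfrac1{16}kX^2\big)|L|^2\ge X+(0.2-1.25X)|L|^2.
\]
For $X\le0.16$ we have $|L|^2\ge0.8$, so the right side is at least $0.16$. For $X\ge0.16$ we use $|L|^2\le1/(1+X)$, so it is at least $(X^2-0.25X+0.2)/(1+X)\ge0.15$. The gain from $\Delta$ to $v$ is thus at most $k/\sqrt{0.15}<1.18$. Since $1.18\times0.68<1$, we conclude that $\int_0^\infty\|\xi\|^2dt\le C\|\xi(0)\|^2$, uniformly in $\theta$.

The coefficients of~\eqref{eq:switched} are bounded, so integrating $\frac d{dt}\xi^T\xi$ gives $\|\xi(t)\|\le C\|\xi(t')\|$ for all $t\ge t'$. It follows that $t\|\xi(t)\|^2\le C\int_0^t\|\xi\|^2\le C\|\xi(0)\|^2$. Thus $\sup_\theta\|U_\theta(t)\|<1$ for large $t$, and $\Lambda_s<0$ by submultiplicativity. \qed

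\end{document}
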